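# Sparsifying the Similarity Matrix in Bregman Consensus: A Dichotomy and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier outputs can be reconciled with a cluster ensemble by penalizing the Bregman divergence between the label vectors of similar instances. For $n$ instances, this penalty has up to $n^2$ terms. This paper determines when most of the terms can be discarded, and the rest reweighted, with a guarantee that holds for all classifier outputs. If the symmetrized divergence obeys a relaxed triangle inequality, then $n(\delta^{-1}\log n)^{O(1)}$ terms preserve the objective within a factor $1+\delta$. Otherwise, not one term can be discarded at any finite factor. For separable divergences, ordinary spectral sparsifiers work exactly when the second derivative of the generator is a Muckenhoupt weight. For the generator $y^\beta$ with $\beta>1$ and large $n$, the optimal number of terms is of order $n\delta^{-\max\{\beta,\beta/(\beta-1)\}}$. For KL divergence with probabilities at least $1/R$, a factor $K$ costs $nR^{1/K}$ terms, up to a factor $\log^2R$ in either direction.

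## 1. Introduction

Many semi-supervised methods refine class probability estimates by asking similar instances to agree. The **OAC³** framework of Acharya et al. [2012] does so with a Bregman divergence $d_\phi$. Given classifier outputs $\boldsymbol\pi_1,\dots,\boldsymbol\pi_n$ over $k$ classes and a similarity matrix $\mathbf S$, it seeks label vectors that minimize

$$J_{\mathbf S}(\mathbf y)=\sum_i d_\phi(\boldsymbol\pi_i,\mathbf y_i)+\alpha E_{\mathbf S}(\mathbf y),\qquad E_{\mathbf S}(\mathbf y)=\sum_{i,j}s_{ij}\,d_\phi(\mathbf y_i,\mathbf y_j).\tag{1}$$

An iteration costs $O(kn^2)$, and those authors remark that small similarities can often be set to zero with little harm. Thresholding alone has no worst-case guarantee, since the small entries may be all that joins two groups of instances. The remark nevertheless raises a question: *if the surviving entries may be reweighted, how much of $\mathbf S$ is needed, and how does the answer depend on the divergence?*

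For squared loss, spectral sparsification provides the answer. This paper treats general Bregman divergences. Table I summarizes the results, where the distortion is the factor within which the objective is preserved.

**Table I. Number of entries needed in the worst case.**

| Divergence | Distortion | Entries | Theorem |
|---|---|---|---|
| With a relaxed triangle inequality | $1+\delta$ | at most $n(\delta^{-1}\log n)^{O(1)}$ | 4.1 |
| Without one | any finite | all of them | 4.1 |
| Separable, with $\varphi''\in A_\infty$ | $1+\delta$ | at most $n\delta^{-O(1)}$ | 5.3 |
| Generator $y^\beta$, $\beta>1$ | $1+\delta$ | $\Theta\big(n\min\{n,\delta^{-\max\{\beta,\beta/(\beta-1)\}}\}\big)$ | 5.4 |
| KL or I-divergence on $[1/R,1]$, $n\ge R$ | fixed $K>1$ | $nR^{1/K}(\log R)^{\pm2}$ | 5.5 |

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 gives the dichotomy. Section 5 derives the size bounds, together with an additive guarantee for hard classifier outputs and an extension to the split objective of **OAC³**. Section 6 concludes, and the longer proofs are in the appendices.

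**Notation.** Vectors and matrices are set in bold. A similarity matrix is symmetric and nonnegative, and is identified with a weighted graph on $n\ge3$ vertices. Its *size* is its number of edges. The degree of vertex $i$ is $\mu_i=\sum_{j\ne i}s_{ij}$, and the volume $\mu(\mathcal U)$ of a vertex set is the sum of its degrees. The Laplacian is defined by $\mathbf f^\top\mathbf L\mathbf g=\sum_{i<j}s_{ij}(f_i-f_j)(g_i-g_j)$. Tildes mark the same objects for a second matrix $\tilde{\mathbf S}$, and $\boldsymbol\Delta=\tilde{\mathbf L}-\mathbf L$. Scalar functions act on vectors entrywise.

## 2. Related Work

Sparsifiers were introduced for cuts by Benczúr and Karger [1996] and for Laplacian quadratic forms by Spielman and Teng [2011]. Batson et al. [2012] obtained size $O(n/\varepsilon^2)$, which is optimal [Andoni et al. 2016]. Sadhanala et al. [2016] applied sparsifiers to smoothing with squared loss. The KL version of the penalty in (1) also underlies measure propagation [Subramanya and Bilmes 2011].

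Several nonlinear energies have been treated since. Naor [2011] discusses non-Euclidean notions of sparsification. Jambulapati et al. [2024] obtain near-linear sparsifiers for sums of functions of linear forms with at most quadratic growth. These results cover edge costs $f(y_i-y_j)$, but a Bregman divergence has that form only when it is quadratic. Recent work considers one-sided quadratic costs [Yoshida 2026] and quantum cuts [Basu et al. 2026].

The closest precedent for our dichotomy is the classification of sparsifiable binary predicates, on Boolean domains by Filtser and Krauthgamer [2017] and on finite domains by Butti and Živný [2020]. Their lower bounds use a labeling that isolates one constraint, and the easy half of Theorem 4.1 adapts that idea. Their upper bounds reduce to cuts, whereas a Bregman penalty must be controlled at infinitely many scales at once. The relaxed triangle inequality that decides the matter is familiar from the theory of the Monge–Ampère equation [Forzani and Maldonado 2004].

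For power and KL divergences, the best earlier bounds known to us follow from Stroock–Varopoulos-type comparisons with a squared difference (see [Diaconis and Saloff-Coste 1996]). They show that a spectral sparsifier has distortion about $\beta^2/(4(\beta-1))$ for the generator $y^\beta$, and $O(\log R)$ for KL divergence. These bounds do not approach 1 as the spectral accuracy improves. Theorems 5.4 and 5.5 give the actual tradeoff.

We borrow expander decomposition and the contraction of heavy edges from [Spielman and Teng 2011; Benczúr and Karger 1996]. The scalar Poincaré inequality in Lemma A.3 goes back to Matoušek [1997]. A weighted cycle with one edge deleted, as in Theorem 5.3, also appears in [Naor 2011]. Lemma 5.1 is in the spirit of real interpolation of operators, and the exponent in Theorem 5.4 is the one that Riesz–Thorin interpolation suggests for regular expanders.

## 3. Description of the Problem

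Let $\phi$ be strictly convex and differentiable on an open convex set $\mathcal Y\subseteq\mathbb R^k$, and let

$$d_\phi(\mathbf p,\mathbf q)=\phi(\mathbf p)-\phi(\mathbf q)-\langle\mathbf p-\mathbf q,\nabla\phi(\mathbf q)\rangle.$$

The simplex is handled within its affine hull. We assume that $\nabla\phi(\mathcal Y)$ is convex, as **OAC³** requires when it averages in the dual space. On that set, the Legendre dual $\psi$ satisfies the same assumptions, with $\nabla\psi=(\nabla\phi)^{-1}$. Since $\mathbf S$ is symmetric,

$$E_{\mathbf S}(\mathbf y)=\sum_{i<j}s_{ij}D(\mathbf y_i,\mathbf y_j),\qquad D(\mathbf p,\mathbf q)=d_\phi(\mathbf p,\mathbf q)+d_\phi(\mathbf q,\mathbf p)=\langle\mathbf p-\mathbf q,\nabla\phi(\mathbf p)-\nabla\phi(\mathbf q)\rangle.$$

**Definition 3.1.** A similarity matrix $\tilde{\mathbf S}$ has *distortion $K$* with respect to $\mathbf S$ if $K^{-1}E_{\mathbf S}(\mathbf y)\le E_{\tilde{\mathbf S}}(\mathbf y)\le KE_{\mathbf S}(\mathbf y)$ for all $\mathbf y\in\mathcal Y^n$. It is a *sparsifier* if all its edges are edges of $\mathbf S$.

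This requirement cannot be avoided by asking only for the optimal value.

**Proposition 3.2.** *The matrix $\tilde{\mathbf S}$ has distortion $K$ if and only if $\inf J_{\tilde{\mathbf S}}$ and $\inf J_{\mathbf S}$ are within a factor $K$ for all $\boldsymbol\pi\in\mathcal Y^n$ and $\alpha>0$.*

*Proof.* Distortion $K$ puts the two objectives within a factor $K$ at every point. For the converse, it suffices to show that $\alpha^{-1}\inf J_{\mathbf S}\to E_{\mathbf S}(\boldsymbol\pi)$ as $\alpha\to0$. The choice $\mathbf y=\boldsymbol\pi$ has value $\alpha E_{\mathbf S}(\boldsymbol\pi)$, so any better choice has $d_\phi(\boldsymbol\pi_i,\mathbf y_i)=O(\alpha)$. The function $d_\phi(\boldsymbol\pi_i,\cdot)$ is nondecreasing along rays from $\boldsymbol\pi_i$ and has a positive minimum on each small sphere around that point. Hence $\mathbf y\to\boldsymbol\pi$, and the limit follows by continuity of $E_{\mathbf S}$. ∎

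Call $\tilde{\mathbf S}$ *$\varepsilon$-spectral* if $|\mathbf f^\top\boldsymbol\Delta\mathbf f|\le\varepsilon\,\mathbf f^\top\mathbf L\mathbf f$ for all $\mathbf f$. By polarization and scaling, this implies

$$|\mathbf f^\top\boldsymbol\Delta\mathbf g|\le\varepsilon\,(\mathbf f^\top\mathbf L\mathbf f)^{1/2}(\mathbf g^\top\mathbf L\mathbf g)^{1/2}.\tag{2}$$

**Theorem 3.3 ([Batson et al. 2012]).** *For $0<\varepsilon<1$, every similarity matrix has an $\varepsilon$-spectral sparsifier of size $O(n/\varepsilon^2)$, which can be computed in polynomial time.*

## 4. Analysis of Sparsifiability

The deciding property is the *relaxed triangle inequality*: for some $A\ge1$,

$$D(\mathbf p,\mathbf r)\le A\,[D(\mathbf p,\mathbf q)+D(\mathbf q,\mathbf r)]\qquad\text{for all }\mathbf p,\mathbf q,\mathbf r\in\mathcal Y.\tag{3}$$

**Theorem 4.1.**

(a) *If (3) holds, then for every $\mathbf S$ and $0<\delta\le1$ there is a sparsifier with distortion $1+\delta$ and size at most $Cn(\delta^{-1}\log n)^C$. Both $C$ and the sparsifier depend on $\phi$ only through $A$ and $k$.*

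(b) *If (3) fails for every $A$, then every matrix of finite distortion with respect to $\mathbf S$ contains all edges of $\mathbf S$.*

*Proof of (b).* Suppose $s_{ij}>0=\tilde s_{ij}$ and the distortion is $K$. Put $\mathbf y_i=\mathbf p$ and $\mathbf y_j=\mathbf r$, and give all other vertices the label $\mathbf q$. Then

$$s_{ij}D(\mathbf p,\mathbf r)\le K\,[\tilde\mu_iD(\mathbf p,\mathbf q)+\tilde\mu_jD(\mathbf q,\mathbf r)],$$

which implies (3). ∎

Case (b) includes KL divergence, I-divergence, logistic loss, Itakura–Saito distance and Bose–Einstein entropy. Each has a segment, parametrized by $t\in[0,1)$, along which the derivative $g(t)$ of $\phi$ tends to infinity. Apply (3) at $0<\tau<t$, divide by $g(t)$, and let $t\to1$. This gives $1\le A(1-\tau)$, which is false for $\tau$ near 1. Section 5.4 shows what can be recovered for KL and I-divergence.

Case (a) includes every scalar generator whose second derivative is a doubling weight. Indeed, when an interval is cut in two, the longer part carries a fixed fraction of both its length and its weight. Since (3) is preserved by sums and linear substitutions, case (a) also includes nonseparable generators such as $\sum_h|\langle\mathbf a_h,\mathbf y\rangle|^{\beta_h}$, where $\beta_h>1$ and the $\mathbf a_h$ span $\mathbb R^k$.

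Algorithm 1 gives the construction for (a). A graph has *conductance at least $\Phi$* if every vertex set $\mathcal U$ with at most half the total volume has outgoing weight at least $\Phi\mu(\mathcal U)$.

> **Algorithm 1.** Inputs: $\mathbf S$ and parameters $\Lambda>1$, $0<\varepsilon<1$. Output: $\tilde{\mathbf S}$.
>
> **Step 1.** Group the edges into classes $\mathcal E_a=\{ij:\Lambda^a\le s_{ij}<\Lambda^{a+1}\}$, for $a\in\mathbb Z$.
>
> **Step 2.** For each class, form a graph $G_a$ from $\mathcal E_a$ by contracting the connected components of the edges of $\mathbf S$ with weight at least $\Lambda^{a+2}$. Delete loops and merge parallel edges.
>
> **Step 3.** Split $G_a$ along sparse cuts until every induced piece has conductance at least $\Phi=1/(4\log_2n)$. Replace each piece by an $\varepsilon$-spectral sparsifier. Repeat on the edges that were cut, until none remain.
>
> **Step 4.** Give each resulting weight to one of the original edges that it represents.

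The proof has two main ingredients. First, a spectral sparsifier changes the energy by only a small fraction of the spread $\sum_i\mu_iD(\mathbf y_i,\mathbf c)$, for any center $\mathbf c$. Second, on a graph of good conductance, some center has spread not much larger than the energy. Both use the fact that the cross terms of a Bregman divergence form a matrix of rank at most $k$. The details are in Appendix A.

## 5. Analysis of Size for Separable Divergences

In this section $\phi(\mathbf y)=\sum_\ell\varphi(y_\ell)$ on $\mathcal I^k$, where $\mathcal I$ is an interval. We assume that $\varphi'$ is locally absolutely continuous and that $w=\varphi''$ is positive almost everywhere. The energy is a sum over classes, so distortion can be analyzed with $k=1$.

### 5.1 Tools: A Truncated Divergence

For $a\le b$, we have $D(a,b)=\iint_{[a,b]^2}w(t)\,ds\,dt$. For $\rho\ge1$, define

$$D_\rho(a,b)=D_\rho(b,a)=\iint_{[a,b]^2}\min\{w(t),\rho\,w(s)\}\,ds\,dt.$$

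Then $D_1\le D_\rho\le D$. Let $E^\rho_{\mathbf S}$ be the energy with $D_\rho$ in place of $D$. Spectral sparsifiers preserve this truncated energy for every generator.

**Lemma 5.1.** *If $\tilde{\mathbf S}$ is $\varepsilon$-spectral, then $|E^\rho_{\tilde{\mathbf S}}(\mathbf y)-E^\rho_{\mathbf S}(\mathbf y)|\le\varepsilon\sqrt\rho\,E^\rho_{\mathbf S}(\mathbf y)$ for all $\mathbf y$.*

*Proof.* Fix $x_0\in\mathcal I$, and for $\xi>0$ let $h_\xi(x)=\int_{x_0}^x\mathbb 1[w(t)>\xi]\,dt$. Since

$$\min\{w(t),\rho w(s)\}=\int_0^\infty\mathbb 1[w(t)>\xi]\,\mathbb 1[w(s)>\xi/\rho]\,d\xi,$$

Tonelli's theorem gives

$$E^\rho_{\mathbf S}(\mathbf y)=\int_0^\infty h_\xi(\mathbf y)^\top\mathbf L\,h_{\xi/\rho}(\mathbf y)\,d\xi,$$

and likewise for $\tilde{\mathbf S}$. By (2) and the Cauchy–Schwarz inequality, the two energies differ by at most

$$\varepsilon\Big(\int_0^\infty h_\xi(\mathbf y)^\top\mathbf L h_\xi(\mathbf y)\,d\xi\Big)^{1/2}\Big(\int_0^\infty h_{\xi/\rho}(\mathbf y)^\top\mathbf L h_{\xi/\rho}(\mathbf y)\,d\xi\Big)^{1/2}=\varepsilon\sqrt\rho\,E^1_{\mathbf S}(\mathbf y).$$

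Finally, $E^1_{\mathbf S}\le E^\rho_{\mathbf S}$. ∎

**Corollary 5.2.** *Suppose $D_\rho\ge\theta D$ on an interval, where $\theta>0$, and suppose $\varepsilon\sqrt\rho<1$. For labels in that interval, every $\varepsilon$-spectral matrix has distortion $1/(\theta(1-\varepsilon\sqrt\rho))$.*

*Proof.* By Lemma 5.1, $\theta(1-\varepsilon\sqrt\rho)E_{\mathbf S}\le E^\rho_{\tilde{\mathbf S}}\le E_{\tilde{\mathbf S}}\le\theta^{-1}E^\rho_{\tilde{\mathbf S}}\le\theta^{-1}(1+\varepsilon\sqrt\rho)E_{\mathbf S}$. ∎

### 5.2 When Spectral Sparsifiers Suffice

Write $\langle f\rangle$ for the average of $f$ over a compact subinterval of $\mathcal I$. The weight $w$ belongs to the Muckenhoupt class $A_\infty$ exactly when

$$\langle w\rangle\le C_0\langle\sqrt w\rangle^2\tag{4}$$

holds with one constant on all such subintervals [Strömberg and Wheeden 1985]. We use the classical self-improvement of this inequality [Gehring 1973; Coifman and Fefferman 1974]: it implies that there are $C_1,\eta>0$ such that, on all subintervals,

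$$\langle w^{1+\eta}\rangle\le C_1\langle w\rangle^{1+\eta},\qquad\langle w^{-\eta}\rangle\le C_1\langle w\rangle^{-\eta}.\tag{5}$$

**Theorem 5.3.** *The following are equivalent.*

(a) *$w\in A_\infty$.*

(b) *There is $C>1$ such that, for all $\mathbf S$ and $0<\delta\le1$, every $(\delta/C)^C$-spectral matrix has distortion $1+\delta$.*

(c) *There are $\varepsilon>0$ and $K<\infty$ such that, for all $\mathbf S$, every $\varepsilon$-spectral sparsifier has distortion $K$.*

*In particular, (a) gives sparsifiers of distortion $1+\delta$ and size $O(n(C/\delta)^{2C})$.*

*Proof.* Assume (a). By (5),

$$D-D_\rho\le\iint_{w(t)>\rho w(s)}w(t)\,ds\,dt\le\rho^{-\eta}\iint w(t)^{1+\eta}w(s)^{-\eta}\,ds\,dt\le C_1^2\rho^{-\eta}D.$$

Corollary 5.2 with $\rho=1/\varepsilon$ gives (b). Clearly (b) implies (c).

Assume (c). Divide $[a,b]$ into $m$ equal parts, with endpoints $y_0,\dots,y_m$. Put $\sigma_i=D(y_{i-1},y_i)^{1/2}$ and $\Sigma=\sum_i\sigma_i$. Let $\tilde{\mathbf S}$ be the path with weights $1/\sigma_i$, and obtain $\mathbf S$ by joining its ends with an edge of weight $\varepsilon/\Sigma$. The Cauchy–Schwarz inequality gives

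$$(f_m-f_0)^2\le\Sigma\sum_i(f_i-f_{i-1})^2/\sigma_i,$$

so $\tilde{\mathbf S}$ is an $\varepsilon$-spectral sparsifier of $\mathbf S$. Since $E_{\tilde{\mathbf S}}(\mathbf y)=\Sigma$ and $E_{\mathbf S}(\mathbf y)\ge\varepsilon D(a,b)/\Sigma$, we obtain $D(a,b)\le(K/\varepsilon)\Sigma^2$.

Now $\Sigma=\int_a^b\sqrt{w_m}$, where $w_m$ replaces $w$ by its average on each part. As $m\to\infty$, we have $w_m\to w$ in $L^1$, and hence $\Sigma\to\int_a^b\sqrt w$. This proves (4). ∎

There are doubling weights outside $A_\infty$ [Fefferman and Muckenhoupt 1974]. For their divergences, near-linear sparsifiers exist by Theorem 4.1, yet no fixed spectral accuracy guarantees bounded distortion.

### 5.3 Optimal Size for Power Divergences

**Theorem 5.4.** *Let $\varphi(y)=y^\beta$ on $(0,\infty)$, with $\beta>1$. Put $\beta^*=\max\{\beta,\beta/(\beta-1)\}$, and let $0<\delta\le1/4$.*

(a) *Every $\mathbf S$ has a sparsifier of distortion $1+\delta$ and size $O(n(4/\delta)^{\beta^*})$, with an absolute implied constant.*

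(b) *In every matrix of distortion $1+\delta$ with respect to the all-ones matrix, each vertex has at least $\min\{(n-1)/2,\ (16\delta)^{-\beta^*}\}$ neighbors.*

*Proof.* (a) The case $\beta=2$ is Theorem 3.3. For $\beta\neq2$, we claim that

$$D_\rho\ge\big(1-\rho^{-1/(\beta^*-2)}\big)D.\tag{6}$$

If $\beta>2$, truncation occurs only where $s<\kappa t\le\kappa b$, with $\kappa=\rho^{-1/(\beta-2)}$. Such $s$ occupy at most a fraction $\kappa$ of $[a,b]$. If $\beta<2$, it occurs only where $t<\kappa s\le\kappa b$, with $\kappa=\rho^{-1/(2-\beta)}$. Such $t$ carry at most a fraction $\kappa^{\beta-1}$ of $\int_a^bw$. In both cases the fraction equals $\rho^{-1/(\beta^*-2)}$, which proves (6).

Take $\rho=(4/\delta)^{\beta^*-2}$ and $\varepsilon^{-2}=(4/\delta)^{\beta^*}$. Corollary 5.2 gives distortion $(1-\delta/4)^{-2}\le1+\delta$, and Theorem 3.3 gives the size.

(b) Rescale so that $s_{ij}=1/(n-1)$. By continuity, for all $\mathbf y\ge0$,

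$$|\mathbf y^\top\boldsymbol\Delta\mathbf y^{\beta-1}|\le\delta\,\mathbf y^\top\mathbf L\mathbf y^{\beta-1}\le\delta\sum_jy_j^\beta.\tag{7}$$

Let $\mathbf e$ be the indicator of a vertex $i$, and $\mathbf f$ the indicator of its $m$ neighbors in $\tilde{\mathbf S}$. By (7), $|\mathbf e^\top\boldsymbol\Delta\mathbf e|\le\delta$ and $|\mathbf f^\top\boldsymbol\Delta\mathbf f|\le\delta m$. In particular, $\tilde\mu_i\ge1-\delta$ and $m\ge1$. Applying (7) to $\mathbf y=\mathbf e+m^{-1/\beta}\mathbf f$ now yields

$$\big(m^{-1/\beta}+m^{-(\beta-1)/\beta}\big)\,|\mathbf e^\top\boldsymbol\Delta\mathbf f|\le4\delta.$$

If $m\le(n-1)/2$, then $-\mathbf e^\top\boldsymbol\Delta\mathbf f=\tilde\mu_i-m/(n-1)\ge1/4$. Hence $m^{-1/\beta^*}\le16\delta$. ∎

Squared loss is therefore the only member of this family with the familiar dependence $\delta^{-2}$. The theorem also shows that the exponent of $\delta$ in Theorem 4.1 cannot be independent of $A$.

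### 5.4 Optimal Size for KL and Generalized I-Divergence

The exponent $\beta^*$ diverges as $\beta\to1$. After rescaling, the limiting divergence is I-divergence, for which $w(t)=1/t$ and $D(a,b)=(a-b)\log(a/b)$. KL divergence is its restriction to the simplex.

Theorem 4.1(b) forces a restriction on the labels, so we confine all coordinates to $[1/R,1]$. If the classifier outputs lie in this range, so does the minimizer of (1) for I-divergence, since clipping to the range reduces the first term and does not increase the second.

**Theorem 5.5.** *Consider I-divergence, or KL divergence with a fixed $k\ge2$, on labels with coordinates in $[1/R,1]$.*

(a) *For $0<\delta\le1$, every $\mathbf S$ has a sparsifier of distortion $1+\delta$ and size $O(nR/\delta^2)$.*

(b) *For fixed $K>1$ and large $R$, every $\mathbf S$ has a sparsifier of distortion $K$ and size $O(nR^{1/K}\log^2R)$.*

(c) *For fixed $K>1$, large $R$ and $n\ge R$, there is a clustering of the instances with the following property. Every matrix of distortion $K$ with respect to its $0$–$1$ similarity matrix has size at least $c_KnR^{1/K}/\log^2R$, where $c_K>0$.*

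*Proof of (a) and (b).* For each $s\in[a,b]$, no truncation occurs at $t\ge\max\{a,b/\rho\}$. Thus, for $1<\rho\le R$,

$$D_\rho(a,b)\ge(b-a)\min\{\log(b/a),\log\rho\}\ge\frac{\log\rho}{\log R}\,D(a,b).$$

For (a), use Corollary 5.2 with $\rho=R$ and $\varepsilon\sqrt\rho=\delta/2$. For (b), put $T=\log R$ and choose

$$\log\rho=\frac{T}{K(1-1/T)}\le\frac TK+2,\qquad\varepsilon\sqrt\rho=\frac1T.$$

For large $R$ we have $\rho\le R$, and Corollary 5.2 gives distortion $K$. Theorem 3.3 gives both sizes. ∎

Part (c) is proved in Appendix B.

Classifiers may also output hard labels, for which no finite $R$ exists. An additive guarantee is still available, with a size governed by the number of classes. In the next theorem, the objectives are extended lower semicontinuously to nonnegative labels.

**Theorem 5.6.** *For I-divergence and $0<\delta\le1$, every $\mathbf S$ has a sparsifier of size $O(nk/\delta^3)$ with the following property. For all probability vectors $\boldsymbol\pi_i$ and all $\alpha>0$, the (unnormalized) minimizers $\mathbf y$ of $J_{\mathbf S}$ and $\tilde{\mathbf y}$ of $J_{\tilde{\mathbf S}}$ satisfy*

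$$|J_{\mathbf S}(\mathbf y)-J_{\tilde{\mathbf S}}(\tilde{\mathbf y})|\le2\delta n,\qquad\frac1n\sum_i\big\|\sqrt{\mathbf y_i}-\sqrt{\tilde{\mathbf y}_i}\big\|^2\le12\delta.$$

The proof is in Appendix B.

### 5.5 The Split Objective

To obtain closed-form updates, **OAC³** keeps left copies $\mathbf u_i$ and right copies $\mathbf v_i$ of the labels. The matrix $\mathbf S$ then enters its objective only through $\sum_{i,j}s_{ij}d_\phi(\mathbf u_i,\mathbf v_j)$. A similarity matrix produced by a cluster ensemble is positive semidefinite, and this is enough to transfer the upper bounds.

**Proposition 5.7.** *Let $\mathbf S$, including its diagonal, be positive semidefinite. The size bounds for distortion $1+\delta$ in Theorems 5.3, 5.4(a) and 5.5(a) also hold for $\sum_{i,j}s_{ij}d_\phi(\mathbf u_i,\mathbf v_j)$, simultaneously for all $\mathbf u$ and $\mathbf v$ in the relevant range. Here the diagonal entries may be increased, and the constants may depend on $\varphi$.*

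The proof is in Appendix B. With such a sparsifier of size $m$, an iteration of **OAC³** costs $O(k(n+m))$. The same matrix serves for all classifier outputs and all values of the tuning parameters.

## 6. Concluding Remarks

One inequality decides whether a Bregman consensus objective can be sparsified, and the two outcomes are a near-linear number of entries and no saving at all. Among separable divergences, spectral sparsifiers suffice precisely for the Muckenhoupt class. They attain the optimal size for power divergences, and the optimal size up to logarithmic factors for KL divergence on a bounded range.

Two questions remain open. We do not know whether the logarithmic factors in Theorem 4.1(a) can be removed. We also have no matching lower bound for the dependence on $k$ in Theorem 5.6.

## Appendix A. Proof of Theorem 4.1(a)

Assume (3). Throughout this appendix, $C$ denotes constants that depend only on $A$ and $k$. By the metrization theorem for quasi-distances [Macías and Segovia 1979; Heinonen 2001, Proposition 14.5], there are a metric $\varrho$ on $\mathcal Y$ and an exponent $\nu=\nu(A)\ge1$ such that

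$$C^{-1}\varrho^\nu\le D\le C\varrho^\nu.\tag{8}$$

Define the cross term $B_{\mathbf c}(\mathbf p,\mathbf q)=\langle\mathbf p-\mathbf c,\nabla\phi(\mathbf q)-\nabla\phi(\mathbf c)\rangle$. Then $B_{\mathbf c}(\mathbf p,\mathbf p)=D(\mathbf p,\mathbf c)$, and

$$D(\mathbf p,\mathbf q)=B_{\mathbf c}(\mathbf p,\mathbf p)+B_{\mathbf c}(\mathbf q,\mathbf q)-B_{\mathbf c}(\mathbf p,\mathbf q)-B_{\mathbf c}(\mathbf q,\mathbf p).\tag{9}$$

**Lemma A.1.** *There is $\eta=\eta(A)\in(0,1/2]$ such that $|B_{\mathbf c}(\mathbf p,\mathbf q)|\le3AM^{1-\eta}m^\eta$, where $M$ and $m$ are the larger and smaller of $D(\mathbf p,\mathbf c)$ and $D(\mathbf q,\mathbf c)$. Consequently, for $0<\zeta\le1$,*

$$|D(\mathbf p',\mathbf q')-D(\mathbf p,\mathbf q)|\le\zeta D(\mathbf p,\mathbf q)+C\zeta^{-C}\,[D(\mathbf p,\mathbf p')+D(\mathbf q,\mathbf q')].\tag{10}$$

*Proof.* The identity $B_{\mathbf c}(\mathbf p,\mathbf q)=d_\phi(\mathbf p,\mathbf c)+d_\phi(\mathbf c,\mathbf q)-d_\phi(\mathbf p,\mathbf q)$ and (3) give

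$$|B_{\mathbf c}(\mathbf p,\mathbf q)|\le A\,[D(\mathbf p,\mathbf c)+D(\mathbf q,\mathbf c)].\tag{11}$$

If $m=0$, the cross term vanishes, so assume $m>0$. Passing to the Legendre dual preserves $D$ and exchanges the arguments of $B_{\mathbf c}$. We may therefore assume $M=D(\mathbf p,\mathbf c)$.

For $0\le\tau\le1$, put $\mathbf p_\tau=\mathbf c+\tau(\mathbf p-\mathbf c)$ and $g(\tau)=B_{\mathbf c}(\mathbf p,\mathbf p_\tau)$. The function $g$ increases from $0$ to $M$, and $D(\mathbf p_\tau,\mathbf p_\sigma)=(\tau-\sigma)(g(\tau)-g(\sigma))$. Let $\kappa=1/(2A)$. Applying (3) to $\mathbf c,\mathbf p_{\kappa\tau},\mathbf p_\tau$ and dividing by $\tau$ gives

$$g(\tau)\le\tfrac12g(\tau)+A\,[g(\tau)-g(\kappa\tau)],$$

so $g(\kappa\tau)\le(1-\kappa)g(\tau)$. Define $\gamma\in(0,1]$ by $\kappa^\gamma=1-\kappa$. Iteration and monotonicity give $g(\tau)\le2\tau^\gamma M$. By (11),

$$|B_{\mathbf c}(\mathbf p,\mathbf q)|=\tau^{-1}|B_{\mathbf c}(\mathbf p_\tau,\mathbf q)|\le A\tau^{-1}\big(2\tau^{1+\gamma}M+m\big).$$

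The choice $\tau=(m/M)^{1/(1+\gamma)}$ proves the first claim, with $\eta=\gamma/(1+\gamma)$.

For the second claim, put $a=D(\mathbf p,\mathbf q)$ and $b=D(\mathbf p,\mathbf p')$. Separating the cases $b\le\zeta^{1/\eta}a$ and $b>\zeta^{1/\eta}a$ shows that

$$\max\{a,b\}^{1-\eta}\min\{a,b\}^\eta\le\zeta a+\zeta^{-1/\eta}b.$$

Hence (9), centered at $\mathbf p$, gives $|D(\mathbf p',\mathbf q)-a|\le b+6A(\zeta a+\zeta^{-1/\eta}b)$. Apply this bound once in each argument and replace $\zeta$ by $\zeta/C$ to obtain (10). ∎

**Lemma A.2.** *A real matrix of rank at most $k$, with entries bounded in absolute value by $M$, can be written as $B_{ij}=\sum_{h=1}^ku_{ih}v_{jh}$ with $|u_{ih}|\le1$ and $|v_{jh}|\le M$.*

*Proof.* Among the bases of the row space that consist of rows, choose one of largest volume. By Cramer's rule, every row has coefficients of absolute value at most 1 in this basis. ∎

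**Lemma A.3.** *If $\mathbf S$ has conductance at least $\Phi$, then for every $\mathbf y$ there is $\mathbf c\in\mathcal Y$ with $\sum_i\mu_iD(\mathbf y_i,\mathbf c)\le C\Phi^{-\nu}E_{\mathbf S}(\mathbf y)$.*

*Proof.* Let $\mathbf f\ge0$ be supported on at most half the volume. Integrating the conductance bound over the level sets of $\mathbf f^\nu$, and then using Hölder's inequality, gives

$$\Phi\sum_i\mu_if_i^\nu\le\sum_{i<j}s_{ij}|f_i^\nu-f_j^\nu|\le\nu\Big(\sum_{i<j}s_{ij}|f_i-f_j|^\nu\Big)^{1/\nu}\Big(\sum_i\mu_if_i^\nu\Big)^{1-1/\nu}.$$

Therefore $\sum_i\mu_if_i^\nu\le(\nu/\Phi)^\nu\sum_{i<j}s_{ij}|f_i-f_j|^\nu$.

For a vertex $a$, let $r_a$ be the least radius for which $\{i:\varrho(\mathbf y_i,\mathbf y_a)\le r_a\}$ has at least half the volume. The preceding inequality applies to the positive and negative parts of $i\mapsto\varrho(\mathbf y_i,\mathbf y_a)-r_a$. With (8) and the triangle inequality for $\varrho$, it yields

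$$\sum_i\mu_i\,|\varrho(\mathbf y_i,\mathbf y_a)-r_a|^\nu\le X:=C\Phi^{-\nu}E_{\mathbf S}(\mathbf y)\qquad\text{for every }a.\tag{12}$$

It remains to find a vertex $a$ with $\mu(\mathcal V)r_a^\nu\le CX$, where $\mathcal V$ is the vertex set. The center $\mathbf c=\mathbf y_a$ then satisfies the lemma.

Let $r=\min_ar_a$, attained at $b$. If $r=0$, take $a=b$. Otherwise, put $\mathcal U=\{i:\varrho(\mathbf y_i,\mathbf y_b)\le r\}$. The matrix $B_{\mathbf y_b}(\mathbf y_i,\mathbf y_j)$, for $i,j\in\mathcal U$, has rank at most $k$, and its entries are bounded by $Cr^\nu$ by (11). By (9) and Lemma A.2,

$$D(\mathbf y_i,\mathbf y_j)=\sum_h(u_{ih}-u_{jh})(v_{ih}-v_{jh})\le Cr^\nu\max_h|u_{ih}-u_{jh}|.$$

Divide $[-1,1]^k$ into $N=N(A,k)$ cubes, small enough that $\varrho(\mathbf y_i,\mathbf y_j)\le r/2$ whenever $(u_{ih})_h$ and $(u_{jh})_h$ lie in the same cube. One cube corresponds to a set $\mathcal U'\subseteq\mathcal U$ of volume at least $\mu(\mathcal V)/(2N)$. Take $a\in\mathcal U'$. Every $i\in\mathcal U'$ has $\varrho(\mathbf y_i,\mathbf y_a)\le r/2\le r_a/2$, so (12) gives $\mu(\mathcal V)r_a^\nu\le2^{\nu+1}NX$. ∎

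**Lemma A.4.** *If $\tilde{\mathbf S}$ is $\varepsilon$-spectral with $0<\varepsilon<1$, then for all $\mathbf y$ and $\mathbf c$,*

$$|E_{\tilde{\mathbf S}}(\mathbf y)-E_{\mathbf S}(\mathbf y)|\le C\varepsilon^\eta\sum_i\mu_iD(\mathbf y_i,\mathbf c).$$

*Proof.* Put $r_i=D(\mathbf y_i,\mathbf c)$, $Z=\sum_i\mu_ir_i$ and $B_{ij}=B_{\mathbf c}(\mathbf y_i,\mathbf y_j)$. By (9), the error is $\sum_{i,j}\Delta_{ij}B_{ij}$. Vertices with $r_i=0$ contribute nothing. Group the others into the sets $\mathcal V_a=\{i:2^{a-1}<r_i\le2^a\}$, and put $e_a=2^a\mu(\mathcal V_a)$. Then $\sum_ae_a\le2Z$.

By (11), the block of $(B_{ij})$ on $\mathcal V_a\times\mathcal V_b$ has entries bounded by $C2^{\max\{a,b\}}$. Decompose it by Lemma A.2. Apply (2) to each of the $k$ terms, using $\mathbf f^\top\mathbf L\mathbf f\le2\sum_i\mu_if_i^2$. The block contributes at most

$$C\varepsilon\,2^{\max\{a,b\}}\sqrt{\mu(\mathcal V_a)\mu(\mathcal V_b)}=C\varepsilon\,2^{|a-b|/2}\sqrt{e_ae_b}.$$

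Let $t=\lceil\log_2(1/\varepsilon)\rceil$. Since $2\sqrt{e_ae_b}\le e_a+e_b$, the blocks with $|a-b|\le t$ contribute at most $C\varepsilon2^{t/2}Z\le C\sqrt\varepsilon\,Z$.

In the other blocks, Lemma A.1 gives $|B_{ij}|\le C\varepsilon^\eta(r_i+r_j)$. There $i\ne j$, so $|\Delta_{ij}|\le s_{ij}+\tilde s_{ij}$. As $\tilde\mu_i\le2\mu_i$, these blocks contribute at most $C\varepsilon^\eta Z$. The lemma follows because $\eta\le1/2$. ∎

*Proof of Theorem 4.1(a).* Let $\zeta$ be a sufficiently small constant multiple of $\delta$. Run Algorithm 1 with $\varepsilon=(\zeta\Phi^\nu/C)^{1/\eta}$ and $\Lambda=C(n/\zeta)^C$, for a sufficiently large $C$.

*Accuracy.* By Lemmas A.3 and A.4, Step 3 changes the energy of each piece by at most a fraction $\zeta$. Taking traces of Laplacians shows that it at most doubles the total weight.

For each class $\mathcal E_a$, choose a representative in every contracted component, and write $\bar\imath$ for the representative of $i$. A path of fewer than $n$ edges, each of weight at least $\Lambda^{a+2}$, joins $i$ to $\bar\imath$. Each such edge has divergence at most $\Lambda^{-a-2}E_{\mathbf S}(\mathbf y)$. By (8),

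$$D(\mathbf y_i,\mathbf y_{\bar\imath})\le Cn^\nu\Lambda^{-a-2}E_{\mathbf S}(\mathbf y).$$

Let $F$ and $\tilde F$ be the energies of $\mathbf S$ and $\tilde{\mathbf S}$ when the endpoints of each edge are replaced by their representatives for its class. Loops contribute zero, so $|\tilde F-F|\le\zeta F$.

In either matrix, the class $\mathcal E_a$ has total weight at most $2|\mathcal E_a|\Lambda^{a+1}$. Sum (10) over all edges, with the representatives' labels as $\mathbf p$ and $\mathbf q$. The additive terms total at most $C\zeta^{-C}n^{\nu+2}\Lambda^{-1}E_{\mathbf S}\le\zeta E_{\mathbf S}$. Hence

$$|E_{\mathbf S}-F|\le\zeta F+\zeta E_{\mathbf S},\qquad|E_{\tilde{\mathbf S}}-\tilde F|\le\zeta\tilde F+\zeta E_{\mathbf S}.$$

Together, these inequalities give $|E_{\tilde{\mathbf S}}-E_{\mathbf S}|=O(\zeta)E_{\mathbf S}$, and thus distortion $1+\delta$.

*Size.* Consider one pass of Step 3 on edges of total weight $W$. Each cut has weight less than $\Phi$ times the volume of either side. Charge it to the side with fewer vertices, in proportion to degree. A vertex is charged at most $\log_2n$ times, so the total weight cut is at most $2W\Phi\log_2n=W/2$. Each $G_a$ therefore needs $O(\log(n\Lambda))$ passes.

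Let $n_a$ be the number of non-isolated vertices of $G_a$, and let $c_a$ be the number of connected components of the graph formed by the edges of weight at least $\Lambda^a$. Adding $\mathcal E_a$ to the edges of weight at least $\Lambda^{a+2}$ removes at least $n_a/2$ components. Thus $n_a\le2(c_{a+2}-c_a)$, and telescoping gives $\sum_an_a\le4n$. By Theorem 3.3, the total size is

$$O\big(n\varepsilon^{-2}\log(n\Lambda)\big)\le Cn(\delta^{-1}\log n)^C.\qquad∎$$

## Appendix B. Remaining Proofs for Section 5

*Proof of Theorem 5.5(c).* We prove the bound for any symmetric edge cost $F$ on $[1/R,1]$ that vanishes on the diagonal and satisfies

$$(a-b)\log(a/b)\le F(a,b)\le(a-b)\log(a/b)+\max\{a,b\}.\tag{13}$$

This includes I-divergence. For KL divergence, use labels with first coordinate $a/2$ and the remaining mass divided equally among the other classes. Then $2D$ satisfies (13), and the labels are admissible for $a\in[2/R,1]$ once $R\ge2k$. Replacing $R$ by $R/2$ changes only the constant.

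Put $T=\log R$ and $M=\lfloor cR^{1/K}/T^2\rfloor$, where $c>0$ will be chosen small in terms of $K$. Partition the instances into clusters, each of size $N+1$ for some $N\in[MT,3MT]$. Then $NT\le R$.

Let $\tilde{\mathbf S}$ have distortion $K$. Labelings that are constant on clusters have zero energy, so $\tilde{\mathbf S}$ has no edges between clusters. We may therefore consider one cluster, with both matrices rescaled so that $s_{ij}=1/N$. Changing the label of a single vertex shows that $\tilde\mu_j\le K$ for all $j$.

Suppose some vertex $i$ has at most $M$ neighbors in $\tilde{\mathbf S}$. Choose a set $\mathcal N$ of exactly $M$ other vertices of the cluster that contains them. Put $x=\tilde\mu_i$ and $u=\log(NT)+4$. We compare two labelings, both with $y_i=1$.

First, assign $1/(MT)$ to $\mathcal N$ and $1/R$ to the remaining vertices. In $\tilde{\mathbf S}$, the edges at $i$ cost at most $xu$. Every other edge of nonzero cost meets $\mathcal N$ and has $F\le2/M$, so these edges cost at most $2K$ in total. In $\mathbf S$, the edges at $i$ alone cost at least $(1-M/N)(1-1/R)T\ge T-2$. Therefore

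$$T-2-2K^2\le Kxu.\tag{14}$$

Second, assign $1/R$ to $\mathcal N$ and $1/(NT)$ to the remaining vertices. In $\tilde{\mathbf S}$, the edges at $i$ now cost at least $x(T-1)$. In $\mathbf S$, they cost at most $\log(NT)+MT/N+1$, and the other edges cost at most 2. Therefore

$$x(T-1)\le Ku.\tag{15}$$

Eliminating $x$ from (14) and (15) gives $Ku\ge T-2-2K^2$. On the other hand, $NT\le3cR^{1/K}$ gives $Ku\le T+K(\log(3c)+4)$. These bounds are incompatible for small $c$. Hence every vertex has more than $M$ neighbors, and the size is at least $n(M+1)/2$. ∎

*Proof of Theorem 5.6.* Take an $\varepsilon$-spectral sparsifier with $\varepsilon^2=\delta^3/(8k)$. Let $\rho=1+k/\delta$, so that $\varepsilon\sqrt\rho\le\delta/2$. On any interval whose endpoints have ratio at most $\rho$, we have $D_\rho=D$. By Corollary 5.2, the distortion on such an interval is $1+\delta$.

Clipping at 1 and lower semicontinuity show that minimizers exist and have entries in $[0,1]$. For a labeling $\mathbf x$ with entries in $[0,1]$, define $\mathbf x'$ by

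$$x'_{i\ell}=\frac{x_{i\ell}+\delta/k}{1+\delta}.$$

Its entries have ratios at most $\rho$. The function $D$ is homogeneous of degree one, and it does not increase when the same positive constant is added to both arguments. Thus

$$E_{\tilde{\mathbf S}}(\mathbf x')\le(1+\delta)E_{\mathbf S}(\mathbf x')\le E_{\mathbf S}(\mathbf x).$$

Up to a constant, the first term of (1) is $\sum_{i,\ell}(x_{i\ell}-\pi_{i\ell}\log x_{i\ell})$. Passing to $\mathbf x'$ increases it by at most $n(\delta+\log(1+\delta))$. Hence $J_{\tilde{\mathbf S}}(\mathbf x')\le J_{\mathbf S}(\mathbf x)+2\delta n$, and the same holds with the matrices exchanged. This proves the first assertion, and also

$$J_{\mathbf S}(\tilde{\mathbf y}')\le J_{\mathbf S}(\mathbf y)+4\delta n.\tag{16}$$

Next, we show that $J_{\mathbf S}$ is strongly convex in the square roots of the labels. With $t=2\log(a/b)$, the Hessian of $\tfrac12D(a^2,b^2)=(a^2-b^2)\log(a/b)$ is

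$$\begin{pmatrix}3+t+e^{-t}&-4\cosh(t/2)\\-4\cosh(t/2)&3-t+e^t\end{pmatrix}.$$

Its diagonal is positive, and its determinant is

$$2t\sinh t-2\cosh t+2-t^2=\sum_{j\ge2}\frac{4j-2}{(2j)!}\,t^{2j}\ge0.$$

So $D(a^2,b^2)$ is convex, as is its lower semicontinuous extension. It follows that $J_{\mathbf S}(\mathbf z^2)-\|\mathbf z\|^2$ is convex in $\mathbf z\ge0$. Since $\mathbf y$ is a minimizer, (16) gives $\|\sqrt{\tilde{\mathbf y}'}-\sqrt{\mathbf y}\|^2\le4\delta n$.

Finally, differentiating $J_{\tilde{\mathbf S}}(\tau\tilde{\mathbf y})$ at $\tau=1$ gives $\|\tilde{\mathbf y}\|_1+\alpha E_{\tilde{\mathbf S}}(\tilde{\mathbf y})=n$. Hence

$$\big\|\sqrt{\tilde{\mathbf y}'}-\sqrt{\tilde{\mathbf y}}\big\|^2\le\|\tilde{\mathbf y}'-\tilde{\mathbf y}\|_1\le2\delta n.$$

The triangle inequality and $(2+\sqrt2)^2<12$ complete the proof. ∎

*Proof of Proposition 5.7.* It suffices to take $k=1$. By rescaling a sparsifier from Theorem 3.3, we may arrange $(1-\varepsilon)\mathbf L\preceq\tilde{\mathbf L}\preceq\mathbf L$. Set $\tilde{\mathbf S}=\mathbf S-\boldsymbol\Delta$. This matrix agrees with the sparsifier off the diagonal, has diagonal entries at least those of $\mathbf S$, and has the same row sums as $\mathbf S$.

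Define, with oriented integrals,

$$d_\rho(u,v)=\int_v^u\!\!\int_v^s\min\{w(t),\rho w(s)\}\,dt\,ds=\int_0^\infty\!\!\int_v^u\big(h_\xi(s)-h_\xi(v)\big)\,dh_{\xi/\rho}(s)\,d\xi.$$

This truncates $d_\varphi$, and its region of integration is half of the square that defines $D_\rho$. In particular,

$$d_\rho\ge D_1/2,\qquad0\le d_\varphi-d_\rho\le D-D_\rho.$$

For each $\xi$, the inner integral in the last expression for $d_\rho$ equals $-h_{\xi/\rho}(u)h_\xi(v)$, plus a function of $u$, plus a function of $v$. The last two terms cancel when the matrices are compared, because their row sums agree. As in Lemma 5.1,

$$\Big|\sum_{i,j}(\tilde s_{ij}-s_{ij})\,d_\rho(u_i,v_j)\Big|\le\varepsilon\sqrt\rho\,\sqrt{E^1_{\mathbf S}(\mathbf u)E^1_{\mathbf S}(\mathbf v)}\le\frac{\varepsilon\sqrt\rho}2\big(E^1_{\mathbf S}(\mathbf u)+E^1_{\mathbf S}(\mathbf v)\big).$$

Since $\mathbf S$ is positive semidefinite,

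$$\sum_{i,j}s_{ij}(f_i-g_j)^2-\mathbf f^\top\mathbf L\mathbf f-\mathbf g^\top\mathbf L\mathbf g=(\mathbf f-\mathbf g)^\top\mathbf S(\mathbf f-\mathbf g)\ge0.$$

Take $\mathbf f=h_\xi(\mathbf u)$ and $\mathbf g=h_\xi(\mathbf v)$, and integrate over $\xi$. This gives

$$E^1_{\mathbf S}(\mathbf u)+E^1_{\mathbf S}(\mathbf v)\le\sum_{i,j}s_{ij}D_1(u_i,v_j)\le2\sum_{i,j}s_{ij}\,d_\rho(u_i,v_j).$$

Thus Lemma 5.1 and Corollary 5.2 hold for the split energy, with $d_\rho$ and $d_\varphi$ in place of $D_\rho$ and $D$.

In Theorem 5.5(a), the choice $\rho=R$ gives $d_\rho=d_\varphi$. In Theorems 5.3 and 5.4, some $\rho_0$ depending on $\varphi$ satisfies $D\le2D_{\rho_0}$. Then $D\le2\rho_0D_1\le4\rho_0d_\varphi$, so $D_\rho\ge\theta D$ implies $d_\rho\ge(1-4\rho_0(1-\theta))d_\varphi$. The earlier parameter choices therefore apply with $\delta$ replaced by $\delta/(4\rho_0)$. ∎
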